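# A Short Proof that Smooth Auctions Are Online Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auctioneer without a prior can try to learn a good auction from the bids of earlier rounds. Durvasula, Haghtalab, and Zampetakis [2023] showed that this is possible for the non-parametric class of *smooth auctions*, provided that each round's bids have bounded density. They give one proof for oblivious adversaries and another for adaptive ones. Both rest on a uniform convergence theorem, and the second also needs a coupling lemma and the payment structure of deterministic auctions.

We give one short proof that uses none of these tools. We round each revenue function *up* on a grid and run Hedge on the rounded revenues. The only rounding error that then matters belongs to the auction actually played, and a conditional expectation bounds it. The argument:

1. proves both learnability theorems at once;
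2. covers randomized auctions against adaptive adversaries, a case that neither theorem includes;
3. improves the average regret for $n$ bidders to $O((\log T/T)^{1/(n+2)})$.

**Key Words and Phrases:** online auctions, smoothed adversaries, bracketing, exponential weights

## 1 INTRODUCTION

The classical theory of revenue maximization starts from a known distribution of values [Myerson, 1981]. Online auction design replaces this knowledge with experience. The seller picks an auction in each round, observes the bids, and aims to earn almost as much as the best fixed auction in hindsight. For rich classes of auctions and worst-case bids, this goal is out of reach. Smoothed analysis [Spielman and Teng, 2004, Rakhlin et al., 2011, Haghtalab et al., 2021] weakens the adversary by requiring her to draw each input from a distribution of bounded density.

Durvasula, Haghtalab, and Zampetakis [2023], henceforth DHZ, proved that such an adversary permits learning every auction whose revenue level sets have small boundaries. These *smooth* auctions include all revenue monotone auctions. Their fat-shattering dimension is infinite [DHZ, Claim 3.12], so general bounds based on that dimension [Block et al., 2022, Voitovych et al., 2026] do not apply.

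Later work has studied non-parametric mechanisms for two agents under smooth adversaries. Aggarwal et al. [2024] use multiplicative weights over grid mechanisms to sell joint ads. Di Gregorio et al. [2026] use chaining to obtain near-optimal rates for joint ads and bilateral trade against oblivious adversaries. Both rely on monotone allocation regions in the plane, and neither treats general smooth auctions.

The closest precedent for our argument is the work of Haghtalab et al. [2020, Theorem 3.3] on binary classification. They run Hedge with the true losses on a finite cover. They then control the error of the cover through pointwise upper approximations, called *brackets*, and a maximal inequality for adaptive sequences. We also use upper brackets, but we give them to Hedge as its rewards. This makes the maximal inequality unnecessary.

### 1.1 Our Contributions

We reprove the main result of DHZ, which consists of their Theorems 4.1 and 5.1, in a stronger form. In this summary, the number of bidders $n$ and the smoothness parameters are fixed.

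**Theorem 4.1 (Informal).** *Every class of smooth auctions can be learned against adaptive smooth adversaries with average regret $O((\log T/T)^{1/(n+2)})$, by an algorithm that plays only auctions from that class.*

| | Adversary | Smooth auctions | Average regret |
|---|---|---|---|
| DHZ, Theorem 4.1 | oblivious | all | $O(T^{-1/(4n+4)})$ |
| DHZ, Theorem 5.1 | adaptive | deterministic | $O(T^{-1/(8n+8)})$ |
| This paper | adaptive | all | $O((\log T/T)^{1/(n+2)})$ |

Section 4.3 recovers both sample complexity bounds of DHZ, with their dependence on all parameters. We use the definitions of DHZ and none of their results. Their lower bounds are separate theorems, which we do not revisit.

### 1.2 Technical overview

**The obstacle.** Suppose that we replace the class by a finite cover and run Hedge on it. We must then bound the revenue gap between the best auction in hindsight and its proxy in the cover. Smoothness makes this gap small in expectation for each *fixed* auction. The best auction in hindsight, however, depends on the bids, so the gap must be controlled for all auctions simultaneously.

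For oblivious adversaries, DHZ do this with VC theory, a uniform convergence theorem for smooth sets, and a cover of the smooth distributions. For adaptive adversaries, they couple the bids to an i.i.d. sequence, apply uniform convergence again, and build a second cover from the allocation and payment rules.

**Moving the error to the learner.** We score each auction by an *envelope* that is at least its revenue at every bid profile. Passing to envelopes can only raise the benchmark, whatever the bids are. In exchange, the learner's score overstates its revenue. But the learner chooses before the next bids are drawn, so the bound for a fixed auction suffices. Dependence between rounds plays no role.

**Origins of the ingredients.** Lattice approximations of sets and the expansion of revenue into level sets appear in DHZ. Grid brackets are classical in empirical process theory [Dudley, 1999]. Running exponential weights on upward-biased rewards is familiar from the bandit algorithm Exp3.P [Auer et al., 2002]. Our contribution is to observe that running Hedge on upper brackets removes the need for concentration and coupling here. We are not aware of an earlier proof along these lines.

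## 2 PRELIMINARIES

**Notation.** We write $\lambda^n$ for Lebesgue measure on $[0,1]^n$ and $\mathbb 1_E$ for the indicator of a set $E$.

### 2.1 Auctions

In each round, one item is offered to $n$ bidders with values $v\in[0,1]^n$. An auction $M$ consists of an allocation rule, possibly randomized, and a payment rule. As in DHZ, auctions are dominant strategy incentive compatible (DSIC) and individually rational (IR), bidders report their values, and the total payment $\mathrm{Rev}(M,v)$ lies in $[0,1]$. Our proof sees an auction only through this revenue function.

### 2.2 No-Regret and Online Learnability

**Definition 2.1 (Smooth Adversaries).** For $\sigma\in(0,1]$, a probability measure $\mu$ on $[0,1]^n$ is *$\sigma$-smooth* if $\mu(E)\le\lambda^n(E)/\sigma$ for all measurable $E$. An *adaptive $\sigma$-smooth adversary* selects such a measure $\mu^t$ in each round $t$, as a function of the history of the earlier rounds. An *oblivious* adversary is the special case in which all $\mu^t$ are fixed in advance.

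Given the history, the learner's auction $M_t$ and the profile $v^t\sim\mu^t$ are drawn independently. The learner earns $\mathrm{Rev}(M_t,v^t)$ and observes $v^t$.

**Definition 2.2 (Regret and Learnability).** The average regret with respect to a class $\mathcal M$ is

$$
\mathrm{AvgRegret}_T=\frac1T\,\mathbb E\left[\sup_{M\in\mathcal M}\sum_{t=1}^T\mathrm{Rev}(M,v^t)-\sum_{t=1}^T\mathrm{Rev}(M_t,v^t)\right].
$$

The class is *online learnable with sample complexity $T(\epsilon)$* if a single algorithm achieves $\mathrm{AvgRegret}_T\le\epsilon$ against every permitted adversary, for all $\epsilon\in(0,1)$ and all $T\ge T(\epsilon)$.

If the supremum is not measurable, our bounds hold for its outer expectation.

## 3 SMOOTH SETS AND SMOOTH AUCTIONS

Divide $[0,1]^n$ into $k^n$ closed boxes of side $1/k$. For $E\subseteq[0,1]^n$, let $\mathrm{in}_k(E)$ be the union of the boxes contained in $E$, and let $\mathrm{out}_k(E)$ be the union of the boxes that meet $E$. DHZ denote these by $E_k^\uparrow$ and $E_k^\downarrow$. They satisfy $\mathrm{in}_k(E)\subseteq E\subseteq\mathrm{out}_k(E)$.

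**Definition 3.1 (Smooth Set).** A set $E$ is *$\Gamma$-smooth* if $\lambda^n(\mathrm{out}_k(E)\setminus\mathrm{in}_k(E))\le\Gamma/k$ for every $k\ge1$.

In particular, smooth sets are Lebesgue measurable.

**Definition 3.2 (Smooth Auction).** An auction $M$ is *$\Gamma$-smooth* if $\{v:\mathrm{Rev}(M,v)\ge c\}$ is a $\Gamma$-smooth set for each $c\in[0,1]$. These auctions form the class $\mathcal M_\Gamma$, and the deterministic ones form the subclass $\mathcal M_\Gamma^D$.

## 4 OBLIVIOUS AND ADAPTIVE ADVERSARIES

Since oblivious adversaries are a special case of adaptive ones, one theorem covers both. Throughout this section, $L=1+\Gamma/\sigma$.

**Theorem 4.1.** *Let $\mathcal M\subseteq\mathcal M_\Gamma$ be nonempty. For all integers $T\ge1$ and $k\ge2$, there is an algorithm that plays auctions from $\mathcal M$ and, against every adaptive $\sigma$-smooth adversary, satisfies*

$$
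\mathrm{AvgRegret}_T\le\frac Lk+2\sqrt{\frac{k^n\ln k}{T}}. \tag{1}
$$

*Consequently, $\mathcal M$ is online learnable, without knowledge of the horizon, with sample complexity*

$$
T(\epsilon)=\left\lceil\frac{256\,K^n\ln K}{\epsilon^2}\right\rceil,\qquad K=\left\lceil\frac{4L}{\epsilon}\right\rceil. \tag{2}
$$

*For fixed $\Gamma$, $\sigma$, and $n$, the average regret is $O((\log T/T)^{1/(n+2)})$.*

**Main proof ideas.** We need envelopes that dominate revenue pointwise, exceed it only slightly on average, and are few in number. Section 4.1 constructs them, and Section 4.2 runs Hedge on them.

### 4.1 Envelopes of Smooth Auctions

Fix $k$. For $M\in\mathcal M_\Gamma$, let $E_j=\{v:\mathrm{Rev}(M,v)\ge j/k\}$, and define the *envelope* of $M$ by

$$
u_M=\frac1k\sum_{j=0}^{k-1}\mathbb 1_{\mathrm{out}_k(E_j)}.
$$

**Lemma 4.2.** *The envelopes have the following properties.*

- *(a) $\mathrm{Rev}(M,v)\le u_M(v)\le1$ for every $v$.*
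- *(b) $\mathbb E_{v\sim\mu}[u_M(v)-\mathrm{Rev}(M,v)]\le L/k$ for every $\sigma$-smooth $\mu$.*
- *(c) As $M$ varies, at most $k^{k^n}$ distinct functions $u_M$ occur.*

*Proof.* Let $r=\frac1k\sum_{j=0}^{k-1}\mathbb 1_{E_j}$. Then $k\,r(v)=\min\{\lfloor k\,\mathrm{Rev}(M,v)\rfloor+1,\ k\}$, so

$$
\mathrm{Rev}(M,v)\le r(v)\le\mathrm{Rev}(M,v)+1/k.
$$

(a) Since $E_j\subseteq\mathrm{out}_k(E_j)$, we have $r\le u_M\le1$.

(b) The function $u_M-r$ is the average of the indicators of the sets $\mathrm{out}_k(E_j)\setminus E_j$. Each of these sets has volume at most $\Gamma/k$, and hence $\mu$-measure at most $\Gamma/(\sigma k)$. Replacing $r$ by the revenue adds at most $1/k$.

(c) The sets $[0,1]^n=E_0\supseteq\dots\supseteq E_{k-1}$ are nested. So $u_M$ is determined once we know, for each of the $k^n$ boxes, the largest $j\in\{0,\dots,k-1\}$ such that the box meets $E_j$. ∎

### 4.2 Proof of Theorem 4.1

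We use the standard guarantee for Hedge, and include its usual proof for completeness.

**Fact 4.3 (Hedge [Freund and Schapire, 1997]).** *Let $\eta>0$ and $g_1,\dots,g_T\in[0,1]^N$. Let $q_t$ be the probability vector with $q_t(i)\propto\exp(\eta\sum_{s<t}g_s(i))$. Then*

$$
\max_i\sum_{t=1}^Tg_t(i)\le\sum_{t=1}^T\langle q_t,g_t\rangle+\frac{\ln N}{\eta}+\eta T.
$$

*Proof.* The claim is trivial if $\eta\ge1$. Otherwise, let $W_t=\sum_i\exp(\eta\sum_{s<t}g_s(i))$. Since $e^x\le1+x+x^2$ on $[0,1]$, we have $\ln(W_{t+1}/W_t)\le\eta\langle q_t,g_t\rangle+\eta^2$. Sum over $t$, and use $W_1=N$ and $\ln W_{T+1}\ge\eta\max_i\sum_tg_t(i)$. ∎

**The algorithm.** Group the auctions of $\mathcal M$ by envelope, and let $\mathcal R$ contain one arbitrary auction from each group. Set $\eta=\sqrt{k^n\ln k/T}$. In round $t$, draw $M_t\in\mathcal R$ from the distribution

$$
q_t(M)\propto\exp\Big(\eta\sum_{s<t}u_M(v^s)\Big).
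$$

**The regret bound.** By Lemma 4.2(c), $\ln|\mathcal R|\le k^n\ln k$. Therefore

$$
\begin{aligned}
\mathbb E\sup_{M\in\mathcal M}\sum_t\mathrm{Rev}(M,v^t)
&\le\mathbb E\max_{M\in\mathcal R}\sum_tu_M(v^t)\\
&\le\mathbb E\sum_t\sum_{M\in\mathcal R}q_t(M)\,u_M(v^t)+2\sqrt{Tk^n\ln k}\\
&\le\mathbb E\sum_t\sum_{M\in\mathcal R}q_t(M)\,\mathrm{Rev}(M,v^t)+\frac{TL}{k}+2\sqrt{Tk^n\ln k}.
\end{aligned}
$$

The first inequality is Lemma 4.2(a), together with the fact that every envelope is represented in $\mathcal R$. The second is Fact 4.3. Both hold for each realized sequence of bids. For the third, condition on the history before round $t$. This fixes $q_t$ and the $\sigma$-smooth law of $v^t$, so Lemma 4.2(b) applies to each $M\in\mathcal R$. The expectation in the last line is the learner's expected revenue, which proves (1).

**Unknown horizon and rates.** What remains is the standard doubling trick. Restart the algorithm on blocks of lengths $H=1,2,4,\dots$, each time with the grid size that minimizes (1) for horizon $H$. By the calculation above, a block contributes expected regret at most $HL/k+2\sqrt{Hk^n\ln k}$ for every $k\ge2$, even if it is cut short.

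The total regret is at most the sum of the block regrets. The blocks begun by time $T$ satisfy $\sum H\le2T$ and $\sum\sqrt H\le4\sqrt T$. Hence, for all $T\ge1$ and $k\ge2$,

$$
\mathrm{AvgRegret}_T\le\frac{2L}{k}+8\sqrt{\frac{k^n\ln k}{T}}.
$$

With $k=K$ and $T\ge T(\epsilon)$, each term is at most $\epsilon/2$, which gives (2). With $k=\lceil(T/\ln T)^{1/(n+2)}\rceil$ for $T\ge2$, we obtain the stated rate. ∎

### 4.3 Recovering the Original Bounds

The table in Section 1.1 compares the dependence on $T$. DHZ also state the following sample complexities, for $\mathcal M_\Gamma$ against oblivious adversaries and for $\mathcal M_\Gamma^D$ against adaptive ones, respectively:

$$
\max\left\{\tilde O\!\left(\frac{(\Gamma/\sigma)^{2n+2}}{\epsilon^{n+2}}\right),\ O\!\left(\epsilon^{-(4n+4)}\right)\right\}, \tag{3}
$$

$$
\max\left\{\left(\frac n\sigma\log\frac1\epsilon\right)^{O(n)},\ O\!\left(\frac{\Gamma^{2n+2}(\log n)^{4/3}}{\epsilon^{8/3}}\right),\ O\!\left(\epsilon^{-(8n+8)}\right)\right\}. \tag{4}
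$$

Theorem 4.1 applies to both classes. We check that (2) lies within both bounds, with absolute constants once $\epsilon\le1/5$. Put $a=\Gamma/\sigma$, so that $K\le(4a+5)/\epsilon$.

If $a\le5$, then $K\le\epsilon^{-3}$. Using $\ln K\le K$, we get $T(\epsilon)=O(\epsilon^{-(3n+5)})$, which is within the last term of each of (3) and (4).

If $a>5$, then $K\le5a/\epsilon\le a^2/\epsilon$. Thus $T(\epsilon)=O(a^{2n}\epsilon^{-(n+2)}\log(a/\epsilon))$, which is within (3). Using $\ln K\le K$ and the inequality $xyz\le\max\{x^4,y^2,z^4\}$ for positive reals, we also get

$$
T(\epsilon)=O\!\left((5/\sigma)^{n+1}\,\Gamma^{n+1}\,\epsilon^{-(n+3)}\right)=O\!\left(\max\left\{(5/\sigma)^{4n+4},\ \Gamma^{2n+2},\ \epsilon^{-(4n+12)}\right\}\right).
$$

This is within (4), term by term. (When $n=1$, the factor $\log n$ in (4) vanishes. In that case deterministic DSIC auctions are posted prices, which are $1$-smooth, so we may take $\Gamma\le1$.)

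## 5 CONCLUSIONS

Smooth auctions are online learnable because their revenues admit finitely many upper envelopes that are accurate on average. The regret calculation uses only the three properties in Lemma 4.2. It therefore applies to any class of $[0,1]$-valued rewards that has such envelopes.

We leave two questions open.

- *The optimal exponent.* We do not claim that $1/(n+2)$ is best possible. Envelopes at several scales, combined with chaining as in Di Gregorio et al. [2026], might improve it.
- *Efficient implementation.* Like the algorithms of DHZ, ours runs Hedge over a very large set of auctions. For which subclasses can one sample from $q_t$ efficiently?
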